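# The approximability of maximum feasible subsystems of linear equations in nonnegative variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $p$ linear equations with integer coefficients, we ask for a nonnegative vector that satisfies as many of them as possible. Amaldi and Kann showed that this problem is at least as hard to approximate as maximum independent set, and Halldórsson's partitioning method approximates it within $O(p/\log p)$. We prove that this ratio has the optimal order, assuming that $k$-Clique has no randomized fixed-parameter algorithm. Under this assumption, for any fixed $\varepsilon>0$ and any computable, nondecreasing and unbounded function $g$, no polynomial-time algorithm can always satisfy $g(p)\log p$ equations when $(1-\varepsilon)p$ are satisfiable. More generally, if $s=s(p)<p$ equations are satisfiable, where $s$ is computable in polynomial time, then the best guarantee of a randomized polynomial-time algorithm has order $\min\{s,\log p/\log(p/s)\}$. The hard systems have positive coefficients of polynomial bit length and right-hand sides equal to 1. Under the same assumption, $p/\log p$ is also the optimal order for minimizing the number of violated equations in nonnegative variables, and for the variants with mandatory inequalities.

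## 1. Introduction

In the problem Max FLS$^=$ one is given a system $Ax=b$ of $p$ equations in $n$ real variables and seeks a vector that satisfies the largest number of them. This paper concerns the version in which $x\ge 0$ is required, which we call NN Max FLS$^=$. Apart from the signs of the variables, no relation is mandatory.

Amaldi and Kann [1] proved that, unless P = NP, Max FLS$^=$ cannot be approximated within $p^\varepsilon$ for some $\varepsilon>0$. They also showed that NN Max FLS$^=$ and several variants with mandatory inequalities are at least as hard to approximate as Max Ind Set, the maximum independent set problem [1, Section 4]. They asked whether the sign constraints make the problem harder, and whether their Max Ind Set-hardness results understate the difficulty of these variants.

Later work brought the exponent close to 1. Feige and Reichman [9] excluded the ratio $p^{1-\varepsilon}$ for Max FLS$^=$ unless NP $\subseteq$ BPP; see also [18]. Guruswami and Raghavendra [12] showed that it is NP-hard to satisfy an $\varepsilon$ fraction of the equations when a $1-\varepsilon$ fraction is satisfiable. With nonnegative variables, the independent sets of a graph can be encoded by one equation per vertex. Hence the ratio $p^{1-\varepsilon}$ is NP-hard by [19], and the ratio $p/2^{(\log p)^{3/4+\varepsilon}}$ is impossible unless NP has randomized quasi-polynomial algorithms, by [15]. Bounds of the same form hold for two-sided constraints with 0/1 coefficients and nonnegative variables [6], a problem introduced in [7].

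The best known ratio is $O(p/\log p)$, due to Halldórsson [13]. His algorithm splits the equations into groups of logarithmic size and searches each group exhaustively. It uses linear programming only to test feasibility, so one might expect to improve on it. For Max Ind Set on $p$ vertices this is possible, since Feige [8] achieves $O(p(\log\log p)^2/\log^3p)$.

We show that for NN Max FLS$^=$ the order $p/\log p$ cannot be improved, unless $k$-Clique has a randomized fixed-parameter algorithm. Under this hypothesis, a polynomial-time algorithm cannot guarantee more than order $\log p$ satisfied equations even when 99% of them are satisfiable. We also determine the best guarantee, up to constant factors, over the whole range of optimal values. The hypothesis is stronger than P $\ne$ NP, but the lower bound itself implies FPT $\neq$ W[P], so a parameterized hypothesis is to be expected. Our instances have large coefficients, and the proof does not apply to variables of unrestricted sign.

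The main difficulty is that any linearly independent set of equations has a real solution. We must make every subsystem above logarithmic size infeasible by means of signs alone. Each of our equations puts a large penalty on a random set of variables, and the penalties grow geometrically from one equation to the next. In any large feasible subsystem, many equations penalize only variables that are penalized far more heavily elsewhere. These equations effectively involve very few variables, and they force those variables to solve a hard sparse system.

Section 2 fixes the terminology. Section 3 gives the upper bounds, the reduction and the main results, Theorems 6 and 7. Section 4 treats the minimization problem and the constrained variants. Section 5 summarizes the results and lists open questions.

## 2. Approximability and parameterized complexity

Logarithms are in base 2 and $[m]=\{1,\dots,m\}$. Coefficients are integers written in binary, and $\mathbf 1$ is the all-ones vector. We write opt for the optimum of an instance of NN Max FLS$^=$. A randomized algorithm must succeed with probability at least $2/3$.

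**Definition 1.** A *growth function* is a computable, nondecreasing and unbounded function $g:\mathbb N\to\mathbb N$. A problem *can be approximated within $o(p/\log p)$* if, for some growth function $g$, a polynomial-time algorithm has performance ratio at most $p/(g(p)\log p)$ for all sufficiently large $p$.

**Definition 2** (see [10]). A problem with input size $N$ and parameter $k$ is in FPT if it can be decided in time $f(k)N^{O(1)}$ for a computable $f$. It is in W[P] if it can be decided nondeterministically in such time with at most $f(k)\log N$ nondeterministic bits.

The problem $k$-Clique asks whether a graph has $k$ pairwise adjacent vertices. It is complete for the class W[1], which lies between FPT and W[P] [10]. All our lower bounds rest on the randomized form of FPT $\ne$ W[1].

**Hypothesis (H).** No randomized algorithm decides $k$-Clique on graphs with $N$ vertices in time $f(k)N^{O(1)}$ with $f$ computable.

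Throughout, the exponent in $N^{O(1)}$ is independent of $k$. The phrase "for large $N$" means for all $N$ above a threshold computable from $k$.

For integers $1\le s<p$ we put
$$\lambda(p,s)=\frac{\log p}{\log (p/s)}\ \ge 1 .$$
If $s=(1-\varepsilon)p$ with $\varepsilon\le 1/2$, then $\lambda(p,s)$ has order $(\log p)/\varepsilon$.

## 3. Complexity of NN Max FLS$^=$

### 3.1. Upper bounds

We first record what enumeration and sampling achieve. Part (a) below is Halldórsson's bound [13].

**Proposition 1.** *Let $c$ be a fixed positive integer.*

(a) *NN Max FLS$^=$ can be approximated within $\lceil p/(c\lfloor\log p\rfloor)\rceil$.*

(b) *A randomized polynomial-time algorithm satisfies at least $\min\{s/2,\ c\lambda(p,s)\}$ equations whenever $1\le s<p$ and $\mathrm{opt}\ge s$.*

**Proof.** (a) Split the equations into $\lceil p/(c\lfloor\log p\rfloor)\rceil$ groups of size at most $c\lfloor\log p\rfloor$. Test every subset of every group by linear programming. Some group contains at least the average share of an optimal subsystem.

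(b) Order the equations at random and solve the longest feasible prefix. Put $\alpha=s/p$ and $m=\lceil\min\{s/2,c\lambda(p,s)\}\rceil$. For $0\le i<m$ we have $i<s/2$, and so
$$\frac{s-i}{p-i}\ge\frac{\alpha}{2-\alpha}\ge\alpha^2 .$$
The first $m$ equations therefore lie in a fixed feasible subsystem of size $s$ with probability at least $\alpha^{2m}\ge p^{-2c-2}$. It suffices to keep the best of $2p^{2c+2}$ trials. □

The next observation shows that excluding the ratio $o(p/\log p)$ under P $\ne$ NP alone would derive FPT $\ne$ W[P] from P $\ne$ NP.

**Proposition 2.** *If FPT = W[P], then NN Max FLS$^=$ can be approximated within $o(p/\log p)$.*

**Proof.** Consider the question whether a given group of at most $k\lfloor\log p\rfloor$ of the $p$ equations contains a feasible subsystem of a given size. It is in W[P], so by assumption it can be decided in time $f(k)$ times a fixed polynomial. We may take $f$ increasing and time-constructible. Deleting equations one at a time turns this test into a search for a largest feasible subsystem of the group. Now use the partition of Proposition 1(a), with $c$ replaced by the largest $k$ such that $f(k)\le p$. □

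### 3.2. Sparse solutions

The reduction has two steps. The first produces a homogeneous system that either has a nonnegative solution whose support size depends only on $k$, or has no nontrivial nonnegative solution of small support.

Creating a gap by hashing and then enumerating tuples of hash values is an idea of Marx [16], developed further in [11]. There the number of hash functions grows with $N$. We need it to depend only on $k$, so we allow a few collisions. We bound their weight by the sorting argument that Berinde et al. [4] use for expander matrices.

For $k\ge2$ put
$$D=4k^3,\qquad d=Dk,\qquad \kappa=k+D+D\binom k2,\qquad L=\lfloor N^{1/(2k)}\rfloor .$$

**Lemma 3.** *For large $N$, a randomized algorithm running in time $N^{O(1)}$ transforms a graph $G$ on $N$ vertices into a matrix $B\in\{-1,0,1\}^{R\times n}$. Here $R\le N^4$, $N\le n\le N^4$, and each column has at most $d$ nonzero entries. Moreover:*

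(a) *If $G$ has a $k$-clique, the kernel of $B$ contains a 0/1 vector with exactly $\kappa$ ones.*

(b) *If $G$ has no $k$-clique, then with probability at least $19/20$ the kernel of $B$ contains no nonzero nonnegative vector with at most $L$ nonzero entries.*

**Proof.** Let $V$ be the vertex set. Let $Q$ be the least power of two with $Q\ge N^{1/k}$, so that $Q^k\le2^kN$. Choose independent uniformly random functions $h_1,\dots,h_D:V\to[Q]$. The system has three kinds of variables:

- $x(a,u)$ for $a\in[k]$ and $u\in V$;
- $y(\ell,c)$ for $\ell\in[D]$ and $c\in[Q]^k$;
- $z(\ell,c,a,b,u,v)$ for $\ell\in[D]$, $c\in[Q]^k$, $1\le a<b\le k$, and each ordered pair $(u,v)$ of adjacent vertices with $h_\ell(u)=c_a$ and $h_\ell(v)=c_b$.

For every $\ell$ and every pair $a<b$ it has the equations
$$\sum_{u,v}z(\ell,c,a,b,u,v)=y(\ell,c)\qquad(c\in[Q]^k),\tag{1}$$
$$\sum_{c,v}z(\ell,c,a,b,u,v)=x(a,u)\qquad(u\in V),\tag{2}$$
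$$\sum_{c,u}z(\ell,c,a,b,u,v)=x(b,v)\qquad(v\in V).\tag{3}$$
Let $B$ be the matrix of this homogeneous system. It has at most $Dk^2(Q^k+2N)$ rows, and between $kN$ and $kN+DQ^k(1+k^2N^2)$ columns. Both upper bounds are at most $N^4$ for large $N$. Variables of the three kinds occur in $D(k-1)$, $\binom k2$ and 3 equations respectively, and these numbers are at most $d$.

Suppose that $u_1,\dots,u_k$ is a clique, and put $c^\ell=(h_\ell(u_1),\dots,h_\ell(u_k))$. Give the value 1 to all variables $x(a,u_a)$, $y(\ell,c^\ell)$ and $z(\ell,c^\ell,a,b,u_a,u_b)$, and 0 to the others. This proves (a).

For (b), we first show that with probability at least $19/20$,
$$\sum_{\ell=1}^D\bigl(|U|-|h_\ell(U)|\bigr)\le4k|U|\qquad\text{for all }U\subseteq V\text{ with }|U|\le L.\tag{4}$$
Fix $U$ of size $m\le L$ and reveal the $Dm$ values $h_\ell(u)$, $u\in U$, one by one. The left side of (4) counts the steps that repeat an earlier value of the same function. Whatever the past, a step does so with probability at most $L/Q\le N^{-1/(2k)}$. Hence there are $4km$ such steps with probability at most $2^{Dm}N^{-2m}$. Summing over all $U$ bounds the failure probability by $\sum_{m\ge1}(2^D/N)^m$, which is at most $1/20$ for large $N$.

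Assume that (4) holds and that $G$ has no $k$-clique. Suppose that (1)–(3) has a nonzero nonnegative solution with at most $L$ nonzero entries. Summing the equations shows that all the totals $\sum_ux(a,u)$, $\sum_cy(\ell,c)$ and $\sum_{c,u,v}z(\ell,c,a,b,u,v)$ are equal. Their common value is positive, and we scale it to 1.

For each $a$, order $V$ by nonincreasing value of $x(a,\cdot)$. Call a vertex *$(\ell,a)$-hidden* if an earlier vertex in this order has the same image under $h_\ell$. Let $\eta(\ell,a)$ be the sum of $x(a,u)$ over the $(\ell,a)$-hidden vertices $u$.

Fix $a$. Let $\xi_1\ge\dots\ge\xi_m$ be the positive values of $x(a,\cdot)$, so that $m\le L$, and put $\xi_{m+1}=0$. Let $\nu_r$ be the number of indices $\ell$ for which the $r$th vertex is $(\ell,a)$-hidden. Applying (4) to the first $r$ vertices gives $\nu_1+\dots+\nu_r\le4kr$ for $r\le m$. By partial summation,
$$\sum_\ell\eta(\ell,a)=\sum_{r=1}^m\xi_r\nu_r\le4k\sum_{r=1}^m r(\xi_r-\xi_{r+1})=4k .$$
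We can therefore fix an index $\ell$ with $\sum_a\eta(\ell,a)\le4k^2/D=1/k$.

Call a variable $z(\ell,c,a,b,u,v)$ *bad* if $u$ is $(\ell,a)$-hidden or $v$ is $(\ell,b)$-hidden. By (2) and (3), the bad variables have total value at most
$$\sum_{a<b}\bigl(\eta(\ell,a)+\eta(\ell,b)\bigr)\le\frac{k-1}{k}<1.\tag{5}$$

Now take any $c$ with $y(\ell,c)>0$. By (1), each set $h_\ell^{-1}(c_a)$ is nonempty, so it contains exactly one vertex $u_a$ that is not $(\ell,a)$-hidden. Since $G$ has no $k$-clique, there are $a<b$ such that $u_a$ and $u_b$ are equal or nonadjacent. For this pair, every variable on the left side of (1) is bad. Summing over $c$, the bad variables have total value at least $\sum_cy(\ell,c)=1$. This contradicts (5). □

### 3.3. From sparse solutions to feasible subsystems

The second step is the core of the reduction. As in [1, Theorem 7] and [3], we combine the equations of $B$ by using them as the coefficients of a polynomial. Geometrically growing scales were used in [7] to encode ordered matchings. Here they serve to suppress all but a few variables.

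**Definition 3.** A sequence of sets $E_1,\dots,E_p\subseteq[n]$ is *$t$-covering* if the union of any $t$ of its members omits fewer than $t$ elements of $[n]$.

Let $B\in\{-1,0,1\}^{R\times n}$ have at most $d$ nonzero entries per column. Let $E_1,\dots,E_p\subseteq[n]$, and let $t$ be a positive integer. Put
$$\Gamma=dp^R,\qquad M=5\Gamma n\,(3t\Gamma)^t .$$
For $j\in[p]$ and $i\in[n]$ define
$$C_{ji}=2\Gamma+\sum_{r=1}^RB_{ri}\,j^r,\qquad
A_{ji}=\begin{cases}C_{ji}+M^j&\text{if }i\in E_j,\\ C_{ji}&\text{otherwise.}\end{cases}\tag{6}$$
Then $\Gamma\le C_{ji}\le3\Gamma$. In particular, the entries of $A$ are positive integers. Their bit length is polynomial in $p$, $R$, $t$, $\log d$ and $\log n$.

**Lemma 4.** *The system $Ax=\mathbf 1$ defined by (6) has the following properties.*

(a) *If $w\ge0$, $w\ne0$ and $Bw=0$, then some positive multiple of $w$ satisfies every equation $j$ for which $E_j$ is disjoint from the support of $w$.*

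(b) *Suppose that $E_1,\dots,E_p$ is $t$-covering and that some $x\ge0$ satisfies at least $(d+2)t$ equations. Then the kernel of $B$ contains a nonzero nonnegative vector with fewer than $t$ nonzero entries.*

**Proof.** For every vector $w$,
$$\sum_iC_{ji}w_i=2\Gamma\sum_iw_i+\sum_{r=1}^R(Bw)_r\,j^r.\tag{7}$$
Part (a) follows by scaling $w$ so that $2\Gamma\sum_iw_i=1$.

For (b), let $T$ be the set of equations satisfied by $x$, and let $S=[n]\setminus\bigcup_{j\in T}E_j$. Then $|S|<t$. Call $j\in T$ *quiet* if
$$E_j\subseteq\bigcup_{j'\in T,\ j'>j}E_{j'} .$$
Scan $T$ in decreasing order. The first $t$ sets leave at most $t-1$ elements uncovered, and each later index that is not quiet covers a new element. So at most $2t-1$ indices are not quiet, and we can choose a set $J$ of $dt+1$ quiet indices.

All coefficients are positive and $x\ge0$. Hence
$$x_i\le M^{-j}\qquad\text{whenever }j\in T\text{ and }i\in E_j.\tag{8}$$
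For $j\in J$, write equation $j$ as
$$1=\sum_{i\in S}C_{ji}x_i+\sum_{i\notin S}C_{ji}x_i+M^j\sum_{i\in E_j}x_i .$$
By (8), $x_i\le1/M$ for every $i\notin S$, so the second term is at most $3\Gamma n/M$. Since $j$ is quiet, (8) gives $x_i\le M^{-j-1}$ for every $i\in E_j$, so the third term is at most $n/M$. Thus
$$1-\frac{4\Gamma n}{M}\le\sum_{i\in S}C_{ji}x_i\le1\qquad(j\in J).\tag{9}$$

We next remove the error in (9). Consider the linear program in the variables $\theta$ and $w_i$, $i\in S$:
$$\text{minimize }\theta\quad\text{subject to}\quad w\ge0,\quad\theta\ge0,\quad1-\theta\le\sum_{i\in S}C_{ji}w_i\le1\quad(j\in J).$$
By (9) it is feasible, and its optimum $\theta^*$ satisfies $\theta^*\le4\Gamma n/M<(3t\Gamma)^{-t}$. All variables are nonnegative, so the optimum is attained at a vertex. This vertex solves a nonsingular integer system of order $|S|+1\le t$ with coefficients of absolute value at most $3\Gamma$. The determinant of such a system has absolute value at most $(3t\Gamma)^t$. By Cramer's rule, either $\theta^*=0$ or $\theta^*\ge(3t\Gamma)^{-t}$. Hence $\theta^*=0$.

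Take an optimal $w$ and extend it by zeros outside $S$. By (7), the polynomial
$$\Bigl(2\Gamma\sum_iw_i-1\Bigr)+\sum_{r=1}^R(Bw)_rX^r$$
vanishes at the $dt+1$ positive integers in $J$. It has at most $1+d(t-1)$ nonzero coefficients, because $|S|<t$ and each column of $B$ has at most $d$ nonzero entries. By Descartes' rule of signs, a nonzero real polynomial has fewer positive roots than nonzero coefficients. So this polynomial is identically zero. It follows that $Bw=0$ and $\sum_iw_i=1/(2\Gamma)>0$. □

### 3.4. Lower bounds

We now choose the sets $E_j$ at random, in the spirit of the randomized graph products of Berman and Schnitger [5]. Their density determines the optimum of the positive instances.

**Proposition 5.** *Let $N$ be large, and let $G$, $k$ and $n$ be as in Lemma 3. Given integers $1\le s<p\le N^4$, which may depend on $n$, put*
$$t=\left\lceil\frac{2\kappa\log(20pn)}{\log(p/s)}\right\rceil,\tag{10}$$
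*and suppose that $\min\{p,t\}\le L$. In randomized time $N^{O(1)}$ one can construct a $p\times n$ system $Ax=\mathbf 1$ with positive integer coefficients such that:*

(a) *if $G$ has a $k$-clique, then $\mathrm{opt}\ge s$ with probability at least $1/2$;*

(b) *if $G$ has no $k$-clique, then $\mathrm{opt}<(d+2)t$ with probability at least $9/10$.*

**Proof.** Construct $B$ by Lemma 3, and put $\alpha=s/p$. Choose a dyadic rational $q$ with $\alpha^{1/\kappa}\le q\le\alpha^{1/(2\kappa)}$. This interval has length at least $1/(2\kappa p^2)$, so $O(\log(\kappa p))$ binary digits suffice. Independently for each pair $(j,i)$, leave $i$ out of $E_j$ with probability $q$ and include it otherwise. Define $A$ by (6).

The integer $t$ is the least one with $\alpha^t\le(20pn)^{-2\kappa}$, and $t=O(\kappa p\log(pn))$. Hence the whole construction takes time $N^{O(1)}$ for large $N$.

(a) Each $E_j$ avoids the support of the vector in Lemma 3(a) with probability $q^\kappa\ge s/p$, independently for different $j$. A binomial distribution with integer mean has that mean as its median [14]. So with probability at least $1/2$, at least $s$ of the sets avoid the support. Now apply Lemma 4(a).

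(b) If $t>p$, the bound on opt is trivial. Otherwise $t\le L$. The sequence fails to be $t$-covering only if some $t$ sets all omit the same $t$ elements. This has probability at most
$$p^tn^tq^{t^2}=(pnq^t)^t\le1/20 .$$
So with probability at least $9/10$ the sequence is $t$-covering and the conclusion of Lemma 3(b) holds. Lemma 4(b) then gives $\mathrm{opt}<(d+2)t$. □

**Theorem 6.** *Assume (H). Let $0<\varepsilon<1$ be fixed and let $g$ be a growth function. No randomized polynomial-time algorithm finds, for all sufficiently large $p$, a nonnegative vector satisfying $g(p)\log p$ equations of every system with $\mathrm{opt}\ge(1-\varepsilon)p$. In particular, NN Max FLS$^=$ cannot be approximated within $o(p/\log p)$, even by a randomized algorithm. Both statements hold already for square systems $Ax=\mathbf 1$ with positive integer coefficients.*

**Proof.** By decreasing $\varepsilon$ we may assume that it is rational. Suppose that such an algorithm exists, and let $(G,k)$ be an instance of $k$-Clique. If $N$ is not large, exhaustive search takes time bounded by a computable function of $k$.

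Otherwise apply Proposition 5 with $p=n$ and $s=\lceil(1-\varepsilon)p\rceil$. For large $N$ we have $\log(p/s)\ge\varepsilon/2$ and $20pn\le p^3$, so
$$t\le\frac{12\kappa}{\varepsilon}\log p+1 .$$
Since $N\le p\le N^4$, both $t\le L$ and $(d+2)t\le g(p)\log p$ hold for large $N$.

Run the algorithm on the resulting system, stopping it at its time bound. Accept if it returns a nonnegative vector that satisfies at least $(d+2)t$ equations. A graph with a $k$-clique is accepted with probability at least $\frac12\cdot\frac23=\frac13$. A graph without one is accepted with probability at most $\frac1{10}$. A constant number of independent repetitions separates the two cases in time $N^{O(1)}$, contradicting (H).

Finally, an algorithm with ratio $p/(g(p)\log p)$ would satisfy at least $\lfloor g(p)/2\rfloor\log p$ equations whenever $\mathrm{opt}\ge p/2$. We have just excluded this. □

The same reduction shows that the sampling algorithm of Proposition 1(b) has the optimal order over the whole range of $s$. Here the systems have more variables than equations.

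**Theorem 7.** *Assume (H). Let $g$ be a growth function, and let $s(p)$ be an integer computable in time polynomial in $p$, with $1\le s(p)<p$ for $p\ge2$. No randomized polynomial-time algorithm finds, for all sufficiently large $p$, a nonnegative vector satisfying*
$$g(p)\cdot\min\left\{s(p),\ \frac{\log p}{\log(p/s(p))}\right\}$$
*equations of every system with $\mathrm{opt}\ge s(p)$. This holds already for systems $Ax=\mathbf 1$ with positive integer coefficients.*

**Proof.** Suppose that such an algorithm exists, and write $s=s(p)$. Consider the one-variable system formed by $s$ copies of $x=1$ and the equations $jx=1$ for $2\le j\le p-s+1$. Its optimum is $s$, so the guarantee cannot exceed $s$. Since $g$ is unbounded, the minimum in the statement must equal $\lambda(p,s)$ for all sufficiently large $p$.

Apply Proposition 5 with $p=L$. For large $N$ we have $p\ge2$ and $N<(p+1)^{2k}\le p^{4k}$, so that $20pn\le p^{16k+6}$. Since $\lambda(p,s)\ge1$, formula (10) gives
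$$(d+2)t\le K\lambda(p,s),\qquad\text{where }K=40k\kappa(d+2).\tag{11}$$
The number $K$ depends only on $k$, so $g(p)\ge K$ for large $N$. The algorithm therefore satisfies at least $(d+2)t$ equations, with probability at least $2/3$, whenever $\mathrm{opt}\ge s$. As in the proof of Theorem 6, this contradicts (H). □

For example, if all but $\lceil\sqrt p\,\rceil$ equations can be satisfied, then under (H) the best polynomial-time guarantee has order $\sqrt p\log p$ equations.

## 4. Hardness of related variants

Let NN Min ULR$^=$ be the complementary problem of finding a nonnegative vector that violates as few equations as possible (compare [2]). Complementary problems often have very different approximability, but here the optimal order is the same.

**Corollary 8.** *NN Min ULR$^=$ can be approximated within $O(p/\log p)$. Under (H) it cannot be approximated within $o(p/\log p)$, even by a randomized algorithm.*

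**Proof.** Split the equations into $\lfloor\log p\rfloor$ groups of nearly equal size, and solve a largest feasible union of groups. If the optimum is $e$, then discarding at most $e$ groups leaves a feasible system. This gives the ratio $\lceil p/\lfloor\log p\rfloor\rceil$.

For the lower bound, apply Proposition 5 with $p=L$ and $s=p-e$, where $e=\lceil2K\log p\rceil$ and $K$ is as in (11). For large $N$ we have $1\le s<p$, and (11) holds for every such $s$. Since $\log(p/s)\ge e/p$, it gives $(d+2)t\le p/2$.

If $\mathrm{opt}\ge s$, an algorithm with ratio $p/(g(p)\log p)$ violates at most $(2K+1)p/g(p)$ equations. For large $N$ this is at most $p/2$, so the algorithm satisfies at least $(d+2)t$ equations. We conclude as in Theorem 6. □

In the problem C Max FLS$^{\mathcal R_1;\mathcal R_2}$ of [1], the variables are real, the relations of type $\mathcal R_1$ are mandatory, and one maximizes the number of satisfied relations of type $\mathcal R_2$. In the next statement $p$ counts the relations of both kinds.

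**Corollary 9.** *Let $\mathcal R_1\in\{\ge,>\}$ and $\mathcal R_2\in\{=,\ge,>\}$. Then C Max FLS$^{\mathcal R_1;\mathcal R_2}$ with integer coefficients can be approximated within $O(p/\log p)$. Under (H) it cannot be approximated within $o(p/\log p)$, even by a randomized algorithm.*

**Proof.** The algorithm of Proposition 1(a) applies if the mandatory relations are included in every test.

For the lower bound, let $Ax=\mathbf 1$ be an $m\times m$ system with rows $A_j$ and positive integer entries at most $H$. Put $\delta=\frac12((m+1)H)^{-m-1}$. For $T\subseteq[m]$, minimize $\theta\ge0$ subject to $x_i\ge-\theta$ for all $i$ and $|A_jx-1|\le\theta$ for $j\in T$. This polyhedron contains no line, so the vertex argument of Lemma 4 shows that the optimum is either 0 or at least $2\delta$.

Introduce variables $v_1,\dots,v_m$. For $j\in[m]$, take the mandatory relations
$$(x_j+\delta)\ \mathcal R_1\ 0,\qquad(v_j-A_jx+1)\ \mathcal R_1\ 0,\qquad(v_j+A_jx-1)\ \mathcal R_1\ 0,$$
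and the optional relation $(\delta-v_j)\ \mathcal R_2\ 0$. Multiplying by $1/\delta$ makes all the data integral.

Suppose that $x\ge0$ solves the equations in $T$. For $j\in T$ set $v_j=\delta$ if $\mathcal R_2$ is equality, and $v_j=\delta/2$ otherwise. Choose the other $v_j$ large. This satisfies all the mandatory relations and the optional ones in $T$. Conversely, if these relations are satisfied, the program above has optimum at most $\delta$, and hence 0. Linear programming then finds a nonnegative solution of the equations in $T$.

The transformation thus preserves the optimum and the quality of solutions. It produces $4m$ relations, so the claim follows from Theorem 6. □

## 5. Conclusions

Table 1 collects the results. Under (H), the simplest algorithms for these problems cannot be improved by any growth function. Measured by the ratio as a function of the number of items to be selected, NN Max FLS$^=$ is then strictly harder to approximate than Max Ind Set, for which [8] gives a ratio $o(p/\log p)$.

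**Table 1.** Optimal orders for randomized polynomial-time algorithms under (H), with integer coefficients written in binary.

| Problem | Quantity | Optimal order |
|---|---|---|
| NN Max FLS$^=$ | ratio | $p/\log p$ |
| NN Max FLS$^=$, $\mathrm{opt}\ge(1-\varepsilon)p$, fixed $\varepsilon$ | satisfied equations | $\log p$ |
| NN Max FLS$^=$, $\mathrm{opt}\ge s$, with $s$ as in Theorem 7 | satisfied equations | $\min\{s,\ \log p/\log(p/s)\}$ |
| NN Min ULR$^=$ | ratio | $p/\log p$ |
| C Max FLS$^{\mathcal R_1;\mathcal R_2}$ as in Corollary 9 | ratio | $p/\log p$ |

Amaldi and Kann asked whether nonnegativity makes Max FLS$^=$ harder. Our results determine one side of this comparison and leave the other open. Under (H), the two problems differ in the order of their best ratio exactly if the unrestricted one can be approximated within $o(p/\log p)$. Without sign constraints one can always satisfy $\operatorname{rank}A$ equations, so an analogue of our reduction would need negative instances of rank $O(\log p)$.

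Two further questions remain. Does Theorem 6 hold for coefficients in $\{-1,0,1\}$, as the Max Ind Set-hardness in [1] does? Can (H) be weakened to FPT $\ne$ W[1], or even to FPT $\ne$ W[P], which is necessary by Proposition 2?
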